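\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Commitment over Gaussian channels by moment matching: a short proof of the linearithmic rate $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Colomer, Deppe, Boche and Winter recently used deterministic identification (DI) codes to commit to $(\frac14-o(1))\,n\log n$ bits with $n$ uses of an additive white Gaussian noise channel. Their scheme is secure against a dishonest sender whose inputs obey the block power constraint. We give a short proof of this theorem, in the same model, without hash functions, entropy estimates or spherical cap bounds. We select disjoint classes of code words and weight them so that all classes have the same low-degree moments. To commit, the sender transmits one random word from the class of her message and nothing else. The only theorems quoted in the proof are those of Helly and Carath\'eodory. The argument also gives more: for every fixed $\gamma>0$, a concealment error of $2^{-\frac12\gamma n\log n}$ is attained at the full rate $\frac14$, where the earlier proof gives rate $\frac14-\gamma$. The result concerns the existence of codes, with no claim of computational efficiency.
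\end{abstract}

\section{Introduction}\label{sec:intro}
Many cryptographic tasks involve no outside attacker: the danger, for each of two participants, is the other one. A basic tool for such tasks is bit-string commitment (BC), the digital counterpart of a sealed envelope \cite{Blum}. Alice deposits a message with Bob in a \emph{commit phase} and opens it in a later \emph{reveal phase}. Three guarantees are expected:
\begin{itemize}
\item \textbf{Concealment}: What Bob holds before the opening is almost independent of the message.
\item \textbf{Bindingness}: Alice cannot prepare convincing openings for two different messages.
\item \textbf{Soundness}: An honest opening is almost always accepted.
\end{itemize}

Channel noise makes all three attainable without computational assumptions \cite{Crepeau}. For non-redundant discrete memoryless channels (DMCs), Winter, Nascimento and Imai \cite{WNI} showed that the optimal number of committed bits per channel use is $\max_{p_X}H(X|Y)$. For the additive white Gaussian noise (AWGN) channel $\cG$, Nascimento, Barros, Skludarek and Imai \cite{NBSH} found this number to be infinite.

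A super-linear scale was then identified by Colomer, Deppe, Boche and Winter \cite{CDBW}, through a link with deterministic identification (DI). In DI the receiver only has to test whether one particular word was sent. Over $n$ uses of $\cG$ this is possible with $2^{\Theta(n\log n)}$ code words \cite{fading}, so rates are measured on the \emph{linearithmic} scale $n\log n$. On that scale the DI capacity is $\frac12$ \cite{Gauss}. The main result of \cite{CDBW} reads as follows, with $\Phi$ the standard normal distribution function.

\begin{theorem}[Linearithmic commitment {\cite[Thm.~19]{CDBW}}]\label{thm:source}
Let the sender be dishonest but subject to the power constraint, and let $\gamma>0$. Combining a binding projection-based DI code with two-universal hashing gives BC codes over $\cG$ with concealment, bindingness and soundness errors
\[
\epsilon_c=2^{-\frac12\gamma n\log n},\qquad \epsilon_b=\epsilon_s=2\Phi(-\log n).
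\]
The linearithmic rate $\frac14$ is achievable in this way.
\end{theorem}

In that proof, $\gamma$ is subtracted from the rate \cite[Thm.~11]{CDBW}, so $\frac14$ is approached by letting $\gamma\to0$. As explained in \cite[Sec.~VI]{CDBW}, the same rate can be extracted from the construction of \cite{NBSH}. These are the two proofs that we know of. Both rely on a packing bound for spherical codes and on privacy amplification with continuous side information. Is this machinery needed?
\medskip

We show that a dimension count suffices. Up to an error $2^{-\Theta(n\log n)}$, the output distribution of $\cG$ depends only on the input moments of degree $O(n\log n)$. In $n$ variables there are only $2^{O(n\log\log n)}$ such moments, which is negligible next to $2^{\Theta(n\log n)}$ code words. Convexity then forces the code book to carry a great many disjointly supported distributions with \emph{identical} moments, and we assign one of them to each message. This yields all the guarantees of Theorem~\ref{thm:source} with a smaller protocol, for any binding DI code, and with no rate penalty for $\gamma$ (Theorem~\ref{thm:main}).

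The ingredients have precedents. The form of the protocol is that of \cite{WNI}. The projection test, and the use of the power constraint to obtain bindingness, come from \cite{Gauss,CDBW}. Our convexity lemma is a weak form of Tverberg's theorem \cite{Tverberg}, proved by the older centre-point argument of Rado and Birch \cite{Rado,Birch}. Tverberg partitions of a code book were used by Knill, Laflamme and Viola \cite{KLV} to build quantum codes (see also \cite{AAB}) and, closest to our purpose, by Kapre \cite{Kapre} to obtain privacy in secret sharing. Comparing Gaussian mixtures through their moments is standard in information theory and statistics \cite{WV,MWY}. Our contribution is to combine these ideas for commitment, where their cost vanishes on the linearithmic scale.

\section{Preliminaries}\label{sec:prelim}
Logarithms are binary and $[N]=\{1,\dots,N\}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. The total variation distance $\|\cdot\|_{\mathrm{TV}}$ is half the $L^1$ distance.

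The channel $\cG$ has noise variance $\sigma^2>0$ and admits the inputs $x\in\RR^n$ with $\|x\|^2\leq nP$, where $P>0$. Both $P$ and $\sigma$ are fixed. After dividing all signals by $\sigma$, it becomes
\begin{equation}\label{eq:channel}
Y=x+Z,\qquad \|x\|\leq r:=\sqrt{nP}/\sigma,
\end{equation}
with $Z$ a standard normal vector in $\RR^n$. We use these units throughout, and put $\cG(\cD|x)=\Pr\{x+Z\in\cD\}$.

The density of $u+Z$ relative to that of $Z$ is
\[
g_u(y)=e^{(u,y)-\|u\|^2/2}.
\]
From $\EE\, e^{(w,Z)}=e^{\|w\|^2/2}$ with $w=u+v$, we get the identity
\begin{equation}\label{eq:kernel}
\EE\,g_u(Z)g_v(Z)=e^{(u,v)},
\end{equation}
familiar from Gaussian hypothesis testing \cite{IS}. We also need two textbook facts \cite[Ch.~1]{Matousek}.

\begin{lemma}[Helly]
A finite family of convex sets in $\RR^{K-1}$ has a common point if every $K$ or fewer of its members do.
\end{lemma}

\begin{lemma}[Carath\'eodory]
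A point in the convex hull of a set in $\RR^{K-1}$ is a convex combination of at most $K$ points of that set.
\end{lemma}

It remains to define the two kinds of codes, following \cite{CDBW}.

\begin{definition}\label{def:DI}
An $(n,N,\lambda_1,\lambda_2)$-\emph{DI code} consists of words $u_1,\dots,u_N\in\RR^n$ of norm at most $r$ and measurable tests $\cD_1,\dots,\cD_N\subset\RR^n$ such that
\[
\cG(\cD_i|u_i)\geq1-\lambda_1,\qquad \cG(\cD_j|u_i)\leq\lambda_2\quad(j\neq i).
\]
It is \emph{$\lambda_b$-binding} if $\cG(\cD_i\cap\cD_j|x)\leq\lambda_b$ whenever $i\neq j$ and $\|x\|\leq r$.
\end{definition}

The binding codes of \cite{CDBW} satisfy the stronger condition $\min\{\cG(\cD_i|x),\cG(\cD_j|x)\}\leq\lambda_b$, so this definition covers them.

\begin{definition}\label{def:BC}
In an $(n,M,\epsilon_c,\epsilon_b,\epsilon_s)$-\emph{BC code}, Alice commits to $m\in[M]$ through $n$ uses of $\cG$. Private randomness and noiseless communication are allowed. Later she announces $m$ and an opening, which Bob accepts or rejects on the basis of his view $V$ of the commit phase. We require:

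\textbf{a) Concealment:} If Alice is honest, then for all $m,m'$ we have $\|P_{V|m}-P_{V|m'}\|_{\mathrm{TV}}\leq\epsilon_c$.

\textbf{b) Bindingness:} For any strategy of Alice producing openings of two distinct messages, Bob would accept both with probability at most $\epsilon_b$.

\textbf{c) Soundness:} For each $m$, an honest run is rejected with probability at most $\epsilon_s$.
\end{definition}

\begin{remark}
As in \cite{CDBW}, a \emph{dishonest} Alice may transmit any $x$ with $\|x\|\leq r$, but can neither exceed this power nor alter the noise. An \emph{honest but curious} Alice follows the commit phase and may only cheat when opening.
\end{remark}

A linearithmic rate $\dot R$ is \emph{achievable} if there are BC codes with vanishing errors and $\liminf_n\frac{\log M}{n\log n}\geq\dot R$. The suprema of achievable rates in the two settings are denoted by $\dot C_{\mathrm{BC}}(\cG)$ and $\dot C_{\mathrm{hBC}}(\cG)$, respectively.
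\medskip

Section~\ref{sec:protocol} converts an arbitrary DI code into a concealing protocol, and Section~\ref{sec:HBC} records what this gives for an honest but curious sender. Section~\ref{sec:dishonest} builds a binding DI code and concludes the main proof. Section~\ref{sec:previous} compares it with the earlier ones, and Section~\ref{sec:conclusions} discusses its scope.

\section{A BC protocol without hashing and its concealment}\label{sec:protocol}
Fix an $(n,N,\lambda_1,\lambda_2)$-DI code and an integer degree $\ell\geq1$. Set
\begin{equation}\label{eq:KM}
K=\binom{n+\ell}{n},\qquad M=\left\lceil N/K^2\right\rceil.
\end{equation}
Thus $K$ is the number of monomials of total degree at most $\ell$ in $n$ variables. The parties agree on probability distributions $p_1,\dots,p_M$ on $[N]$ with pairwise disjoint supports $S_1,\dots,S_M$, to be chosen below.

\begin{tcolorbox}[title=Commitment Protocol]
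\textbf{Commit Phase:} To commit to $m$, Alice draws $i$ according to $p_m$ and transmits $u_i$. Bob stores the output $Y$.
\tcblower
\textbf{Reveal Phase:} Alice announces $(m,i)$. Bob accepts if and only if $i\in S_m$ and $Y\in\cD_i$.
\end{tcolorbox}

\subsection{Every code book has many classes with equal moments}\label{ssec:classes}

\begin{lemma}\label{lem:classes}
There are distributions $p_1,\dots,p_M$ on $[N]$ with pairwise disjoint supports such that, for every polynomial $q$ of degree at most $\ell$, the mean $\sum_ip_m(i)q(u_i)$ does not depend on $m$.
\end{lemma}
\begin{proof}
Let $\phi_i\in\RR^{K-1}$ list the values at $u_i$ of the non-constant monomials of degree at most $\ell$. Call $A\subseteq[N]$ \emph{large} if it omits at most $(M-1)K$ indices. Any $K$ large sets together omit at most $(M-1)K^2<N$ indices, so they share one. By Helly's theorem, some point $b$ lies in the convex hull of $\{\phi_i:i\in A\}$ for every large $A$.

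Now choose $p_1,\dots,p_M$ in turn, each supported on at most $K$ indices. Before each step, the unused indices form a large set. Hence Carath\'eodory's theorem provides a distribution $p_m$ on at most $K$ of them with $\sum_ip_m(i)\phi_i=b$. The claim follows by linearity in $q$.
\end{proof}

\subsection{Equal moments conceal the message}\label{ssec:conceal}
Run the protocol with these distributions. Bob is silent, so all he learns is $Y$. Given $m,m'$, put $a_i=\frac12[p_m(i)-p_{m'}(i)]$, so that $\sum_i|a_i|\leq1$. The Cauchy--Schwarz inequality and Equation~\eqref{eq:kernel} give
\begin{align}
\|P_{Y|m}-P_{Y|m'}\|_{\mathrm{TV}}^2
&=\Big(\EE\,\Big|\sum_ia_ig_{u_i}(Z)\Big|\Big)^2\nonumber\\
&\leq\sum_{i,j}a_ia_je^{(u_i,u_j)}\nonumber\\
&=\sum_{k\geq0}\frac1{k!}\sum_{i,j}a_ia_j(u_i,u_j)^k.\label{eq:series}
\end{align}
For fixed $j$, the function $u\mapsto(u,u_j)^k$ is a polynomial of degree at most $k$. By Lemma~\ref{lem:classes}, the terms with $k\leq\ell$ therefore vanish. Since $|(u_i,u_j)|\leq r^2$ and $e^2<2^3$, the remaining terms sum to at most
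\begin{equation}\label{eq:tail}
\sum_{k>\ell}\frac{r^{2k}}{k!}\leq2^{-\ell}\sum_{k\geq0}\frac{(2r^2)^k}{k!}\leq2^{3r^2-\ell}.
\end{equation}

\subsection{The other two errors are those of the DI code}\label{ssec:inherit}
An honest opening has $i\in S_m$, so it is rejected with probability at most $\lambda_1$.

A cheating Alice receives nothing from Bob. Her input $x$ and her openings $(m,i)$ and $(m',j)$, with $m\neq m'$, are thus independent of $Z$, and we may condition on them. Both openings can pass only if $i\in S_m$ and $j\in S_{m'}$, which forces $i\neq j$. They then both pass with probability
\begin{equation}\label{eq:both}
\cG(\cD_i\cap\cD_j|x),
\end{equation}
which is at most $\lambda_b$ for a $\lambda_b$-binding code. Together with the bound $K\leq[e(1+\ell/n)]^n$, this proves the following.

\begin{theorem}\label{thm:conversion}
Take any $(n,N,\lambda_1,\lambda_2)$-DI code over $\cG$ and any $\kappa>0$, and let $\ell=\lceil\kappa+3r^2\rceil$. The protocol is $2^{-\kappa/2}$-concealing and $\lambda_1$-sound, and
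\begin{equation}\label{eq:loss}
\log M\geq\log N-2n\log\left[e\left(1+\ell/n\right)\right].
\end{equation}
If the DI code is $\lambda_b$-binding, the protocol is $\lambda_b$-binding in the dishonest setting.\hfill\qed
\end{theorem}

For $\kappa=\gamma n\log n$ with $\gamma>0$ fixed, we have $\ell/n=O(\log n)$, because $r^2=O(n)$. Equation~\eqref{eq:loss} then reads
\begin{equation}\label{eq:noloss}
\log M\geq\log N-O(n\log\log n).
\end{equation}
Here and below, implied constants depend only on $P/\sigma^2$ and $\gamma$.

\section{The honest but curious setting}\label{sec:HBC}
We pause for a by-product, which the main proof does not use. An honest but curious Alice transmits a code word $x=u_h$. At least one of the indices $i\neq j$ in Equation~\eqref{eq:both} differs from $h$, so that probability is at most $\lambda_2$ for every DI code. By \cite[Cor.~13]{Gauss}, DI codes over $\cG$ with $\lambda_1,\lambda_2\to0$ exist at every linearithmic rate below $\frac12$. Equation~\eqref{eq:noloss} now recovers the other bound of \cite{CDBW}.

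\begin{corollary}
In the honest but curious setting, $\dot C_{\mathrm{hBC}}(\cG)\geq\frac12$.\hfill\qed
\end{corollary}

\section{Main result: the dishonest setting}\label{sec:dishonest}
All that is missing is a binding DI code of rate $\frac14$. Let $n\geq2$, $t=\log n$ and $d=4\sqrt{rt}$.

\textbf{Encoding:} As in Gilbert's argument \cite{Gilbert}, take a maximal set of points at mutual distance at least $d$ in the closed ball of radius $r$ around the origin of $\RR^{n-1}$. The balls of radius $d$ around these points cover that ball. Comparing volumes, their number satisfies $N\geq(r/d)^{n-1}$, so
\begin{equation}\label{eq:size}
\begin{split}
\log N&\geq\frac{n-1}{2}\log\frac{r}{16t}\\
&=\frac14n\log n-O(n\log\log n).
\end{split}
\end{equation}
Append to each point $v$ the coordinate $\sqrt{r^2-\|v\|^2}$. No distance decreases, and we obtain words $u_1,\dots,u_N\in\RR^n$ of norm exactly $r$, at mutual distance at least $d$.

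\textbf{Decoding:} We use the projection test of \cite{Gauss,CDBW}, which in our units is
\begin{equation}\label{eq:test}
\cD_i=\{y\in\RR^n:|(y,u_i)-r^2|\leq rt\}.
\end{equation}

\subsection{The greedy code is sound and binding}
Each $(Z,u_i)/r$ is a standard normal variable. Hence $\cG(\cD_i|u_i)=1-2\Phi(-t)$.

Now let $\|x\|\leq r$. By the triangle inequality, all code words except at most one satisfy $\|x-u_j\|\geq d/2$. For any such word,
\[
(x,u_j)=\frac{\|x\|^2+r^2-\|x-u_j\|^2}{2}\leq r^2-2rt,
\]
because $d^2/8=2rt$. The event $x+Z\in\cD_j$ then requires $(Z,u_j)\geq rt$, and so
\begin{equation}\label{eq:far}
\cG(\cD_j|x)\leq\Phi(-t).
\end{equation}
This applies to at least one of any two distinct indices. When $x=u_i$, it applies to every $j\neq i$. We have obtained:

\begin{theorem}\label{thm:code}
The construction above is a $\lambda_b$-binding $(n,N,\lambda_1,\lambda_2)$-DI code with $\lambda_1=2\Phi(-\log n)$ and $\lambda_2=\lambda_b=\Phi(-\log n)$, whose size obeys Equation~\eqref{eq:size}.\hfill\qed
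\end{theorem}

\subsection{From the binding code to commitment at full rate}

\begin{theorem}\label{thm:main}
Fix $P,\sigma,\gamma>0$, and let the sender be dishonest but subject to the power constraint.
\begin{enumerate}
\item Every $\lambda_b$-binding $(n,N,\lambda_1,\lambda_2)$-DI code over $\cG$ yields a BC code with $\log M\geq\log N-O(n\log\log n)$ and
\[
\epsilon_c=2^{-\frac12\gamma n\log n},\quad\epsilon_b=\lambda_b,\quad\epsilon_s=\lambda_1.
\]
\item For all $n\geq2$ there are BC codes over $\cG$ with
\begin{align*}
\epsilon_c&=2^{-\frac12\gamma n\log n},\\
\epsilon_b&=\Phi(-\log n),\\
\epsilon_s&=2\Phi(-\log n),
\end{align*}
and $\log M\geq\frac14n\log n-O(n\log\log n)$ as $n\to\infty$.
\end{enumerate}
In both cases the commit phase uses no noiseless communication.
\end{theorem}
\begin{proof}
The first part is Theorem~\ref{thm:conversion} with $\kappa=\gamma n\log n$; see Equation~\eqref{eq:noloss}. For the second, apply it to the code of Theorem~\ref{thm:code}.
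\end{proof}

The first part applies in particular to the binding projection-based codes of \cite{CDBW}, where it gives exactly the errors of Theorem~\ref{thm:source}. In the second part all three errors vanish as $n\to\infty$, and the capacity bound follows.

\begin{corollary}
Against a dishonest, power-constrained sender, $\dot C_{\mathrm{BC}}(\cG)\geq\frac14$.\hfill\qed
\end{corollary}

\section{Comparison with previous BC constructions}\label{sec:previous}
The proof is now complete, and we can list what it has replaced.

For concealment, \cite{CDBW} imports from \cite{NBSH} a bound on the conditional min-entropy of the code word in terms of the Shannon capacity of $\cG$. This is inserted into the leftover hash lemma, and the extracted key masks the message over a noiseless link. Here Lemma~\ref{lem:classes} and the power series in Equation~\eqref{eq:series} do that work. For bindingness and code size, \cite{CDBW} locates the overlap of two slabs, identifies the best cheating input, and quotes a bound for spherical codes. Here one triangle inequality treats all inputs at once, and the only volumes compared are those of two balls.

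The scheme of \cite{WNI} for DMCs also needs no hashing. Its classes come from a random code, analysed with typical sequences, a Chernoff bound and expurgation. Lemma~\ref{lem:classes} works inside any prescribed code book, so none of these steps arises.

\subsection{The original hashing protocol}
Theorem~\ref{thm:source} refers to a specific protocol. For completeness, we check that Theorem~\ref{thm:code} and Equation~\eqref{eq:kernel} cover that protocol too. The computation is the usual collision proof of the leftover hash lemma \cite{ILL}, carried out relative to the Gaussian measure.

Let $0<\gamma<\frac14$ and let $n$ be large. Discard at most half of the code words so that $N$ is a power of two, and take as messages the bit strings of length
\[
\log M=\lfloor\log N-r^2\log e-\gamma n\log n\rfloor.
\]
Alice draws a uniform index $i$ and an independent hash function $F$ from $[N]$ to these strings, with $\Pr\{F(j)=F(j')\}\leq1/M$ for $j\neq j'$. She transmits $u_i$ and publishes $F$ and $z=F(i)\oplus m$. When she later reveals $i$, Bob accepts the message $z\oplus F(i)$ if $Y\in\cD_i$. Distinct messages again require distinct indices, so soundness and bindingness follow as in Subsection~\ref{ssec:inherit}.

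For concealment, take as reference the product of the law of $F$, the uniform law for $z$, and the law of $Z$. Relative to it, the density of Bob's view is $\frac1N\sum_ig_{u_i}+\Delta_m$, where
\[
\Delta_m=\frac1N\sum_ic_ig_{u_i},\quad c_i=M\,\mathbf 1\{F(i)=z\oplus m\}-1.
\]
Under the reference law, $\EE\,c_ic_j=M\Pr\{F(i)=F(j)\}-1$. This is at most $0$ for $i\neq j$ and less than $M$ for $i=j$. The right-hand side of Equation~\eqref{eq:kernel} is positive, so
\[
\EE\,\Delta_m^2\leq Me^{r^2}/N\leq2^{-\gamma n\log n}.
\]
Any two views are thus at total variation distance $\frac12\EE|\Delta_m-\Delta_{m'}|\leq2^{-\frac12\gamma n\log n}$. The rate achieved is $\frac14-\gamma$, as in \cite{CDBW}.

\section{Discussion and conclusions}\label{sec:conclusions}
Linearithmic commitment over the AWGN channel comes down to two counts. The input sphere holds $2^{(1/4-o(1))n\log n}$ words that are far enough apart to bind the sender. At the required accuracy, the receiver sees only $2^{O(n\log\log n)}$ moments of the distribution from which the word is drawn.

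This view also explains the gain in concealment. To reach an error $2^{-\kappa/2}$, the hashing argument gives up about $\kappa$ message bits, whereas the loss in Equation~\eqref{eq:loss} grows only logarithmically with $\kappa$. For instance, take $\kappa=n^{1+\beta}$ with $0<\beta<\frac18$. Theorems~\ref{thm:conversion} and \ref{thm:code} then give $\epsilon_c=2^{-n^{1+\beta}/2}$ at the positive linearithmic rate $\frac14-2\beta$, with the other two errors unchanged.

Two limitations remain. We have proved no converse, so the exact value of $\dot C_{\mathrm{BC}}(\cG)$ is not determined here. Moreover, neither the code book nor the distributions $p_m$ come with an efficient description. Explicit, well separated classes with matching moments, which can be sampled and recognised efficiently, would be a natural next goal.

\end{document}
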